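\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}

\newcommand{\R}{\mathbb{R}}
\newcommand{\qD}{\dot{q}}
\newcommand{\Mh}{\widehat{M}_n}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\Dc}{\mathcal{D}_c}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Global Collocated Adaptive Control of Underactuated Mechanical\\ Systems without a Bound on the Noncollocated Velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romano, Pucci, and Nori extended the Slotine--Li adaptive controller to the actuated (collocated) coordinates of underactuated systems. Their result is local, and its convergence claim assumes that the unactuated velocities stay bounded. We give a modified law that removes both restrictions. It applies to systems with the usual inertia, Coriolis, and gravity bounds, a known and regular regressor, and friction that injects no energy into the unactuated joints. It needs no acceleration measurement, parameter bound, admissible initial estimate, or excitation. With growing adaptation gains, it also achieves any prescribed exponential rate. We then study whether friction bounds the unactuated velocities. For one unactuated revolute joint, any positive viscous friction does. For two, we construct a damped system and a periodic reference that no controller can track, in position and velocity, with bounded velocities. The same happens for a tree of rigid bodies with five unactuated coordinates. The proposed law achieves tracking in these cases too.
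\end{abstract}

\section{Introduction}

A mechanical system with fewer actuators than degrees of freedom cannot follow arbitrary trajectories of all its coordinates. A standard objective is therefore to control the actuated, or \emph{collocated}, coordinates and to let the \emph{noncollocated} ones move freely~\cite{Spong}. With an exact model, partial feedback linearization solves this problem. The present paper concerns the case where the model's parameters are unknown.

For fully actuated systems, the controller of Slotine and Li~\cite{SlotineLi} gives global tracking by exploiting the linearity of the dynamics in the base parameters. This linearity is lost when the noncollocated accelerations are eliminated, and the early scheme~\cite{GuXu} measures accelerations instead. Romano, Pucci, and Nori~\cite{RPN} avoid this measurement by generating a reference velocity for the unactuated joints (see also the journal version~\cite{PRN}). The main theorem of~\cite{RPN} has two restrictions. It is local, because a block of the estimated inertia matrix must be inverted. Moreover, it proves convergence only if the noncollocated velocities remain bounded. Its authors leave the global problem for future work, and report simulations suggesting that friction helps to bound these velocities.

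Known techniques address parts of this problem. An estimated inertia can be kept positive definite by projection~\cite{IoannouSun} or by the natural adaptation law of Lee, Kwon, and Park~\cite{LKP}. Both need a known convex set of admissible parameters and an initial estimate in it, and neither deals with the noncollocated velocities. The indirect scheme of~\cite{Ortega} covers underactuated systems, but it needs an excitation condition and a known-parameter controller that tracks the full state globally and exponentially. Funnel control needs very little model information, but its standard form requires bounded-input bounded-output internal dynamics~\cite{BORS}. Lanza~\cite{Lanza} gives sufficient conditions for this property when the inertia is constant, and~\cite{BDLRS} treats unstable internal dynamics with the help of a model.

We prove three results for the class of systems of~\cite{RPN}, under a regularity condition on the regressor and a sign condition on the nonlinear friction.
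\begin{itemize}
\item A law with one more scalar state than that of~\cite{RPN} is globally stable. It drives the position and velocity tracking errors to zero whether or not the noncollocated velocities are bounded (Theorem~\ref{th:main}).
\item These velocities are bounded if friction dominates the speed of the reference. For a single unactuated revolute joint, any positive viscous friction suffices (Theorem~\ref{th:bounded}).
\item With two unactuated joints, tracking can be incompatible with bounded velocities, for every controller and initial condition, although all joints have viscous friction (Theorem~\ref{th:unbounded}).
\end{itemize}
By the last result, the boundedness hypothesis of~\cite{RPN} cannot be deduced from the other hypotheses, nor enforced by a better design. A tracking theorem for the whole class has to do without it.

Several of our tools are classical: nonlinear damping~\cite{KKK}, a gain that integrates a squared error~\cite{WillemsByrnes}, the exponential weighting of Song, Middleton, and Anderson~\cite{Song}, the adiabatic invariance of the action~\cite{Arnold}, and destabilization by fast switching~\cite{Liberzon}. Parametric acceleration in spite of friction was found for a nonholonomic sleigh in~\cite{Sleigh}. Our examples are holonomic, and they exclude every tracking motion with bounded velocities.

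Section~\ref{sec:background} describes the model and recalls the result of~\cite{RPN}. Section~\ref{sec:main} states the three theorems, and Section~\ref{sec:examples} presents the examples. Section~\ref{sec:conclusion} concludes, and the proofs are collected in the Appendix.

\section{Background}
\label{sec:background}

\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $(u,v)$ is the column vector that stacks $u$ and $v$.
\item $I_n$ is the identity matrix, $\ev_i$ is the $i$th coordinate vector, and $\partial_x$ is the gradient with respect to $x$.
\item There are $n$ degrees of freedom and $m$ inputs, and $k:=n-m\geq 1$. A vector $x\in\R^n$ is split as $x=(x_n,x_c)$, with noncollocated part $x_n\in\R^k$ and collocated part $x_c\in\R^m$. The rows of a regressor are split in the same way.
\item $S:=\begin{pmatrix} I_k & 0_{k\times m}\end{pmatrix}$, so that $x_n=Sx$.
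\end{itemize}

\subsection{System modeling and properties}

We consider the system
\begin{multline}
\label{eq:model}
M(q,\pi)\ddot q+C(q,\qD,\pi)\qD+g(q,\pi)\\
+F_v(\pi)\qD+F(q,\qD,\pi)=(0_k,\bar\tau),
\end{multline}
where $q\in\R^n$, the input is $\bar\tau\in\R^m$, and $\pi\in\R^p$ is constant and unknown. The viscous friction matrix satisfies $x^\top F_v(\pi)x\geq0$ for all $x$, and $F$ is the nonlinear friction. The inertia $M$ is of class $C^2$ in $q$. The model is Lagrangian, that is,
\[
C\qD=\dot M\qD-\tfrac12\partial_q(\qD^\top M\qD).
\]
The following five properties are those of~\cite{RPN}. The first four concern only the true parameters, and their constants are unknown to the controller.

\begin{property}
\label{p:M}
$\lambda_1I_n\leq M(q,\pi)\leq\lambda_2I_n$, with $\lambda_1>0$.
\end{property}
\begin{property}
\label{p:skew}
$\dot M=C+C^\top$.
\end{property}
\begin{property}
\label{p:C}
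$|C(q,\qD,\pi)|\leq\lambda_0|\qD|$.
\end{property}
\begin{property}
\label{p:g}
$|g(q,\pi)|\leq g_0$.
\end{property}
\begin{property}
\label{p:Y}
A matrix function $Y$ is known such that, for all $\vartheta\in\R^p$ and $\xi,a\in\R^n$,
\begin{multline*}
Y(q,\qD,\xi,a)\vartheta=M(q,\vartheta)a+C(q,\qD,\vartheta)\xi\\
+g(q,\vartheta)+F_v(\vartheta)\xi+F(q,\qD,\vartheta),
\end{multline*}
with $M(q,\vartheta)$ symmetric.
\end{property}

An omitted parameter argument is always $\pi$. We write $M_n:=SMS^\top$ and $B:=SF_vS^\top$. The objective is to drive
\[
e:=q_c-r
\]
to zero, for a reference $r(t)\in\R^m$, by measuring $q$ and $\qD$. We use three assumptions.

\begin{assumption}
\label{a:ref}
The functions $r,\dot r,\ddot r$ exist and are bounded on $[0,\infty)$.
\end{assumption}
\begin{assumption}
\label{a:reg}
The regressor $Y$ is locally Lipschitz. It is bounded, uniformly in $q$, when its other arguments range over a bounded set.
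\end{assumption}
\begin{assumption}
\label{a:fric}
$\qD_iF_i(q,\qD,\pi)\geq0$ for $i=1,\dots,k$.
\end{assumption}

Assumption~\ref{a:ref} is taken from~\cite{RPN}. Assumption~\ref{a:reg} spells out regularity of the kind that the Barbalat argument of~\cite{RPN} also needs. It holds for revolute robots whose friction model is a locally Lipschitz function of $\qD$.

In Theorem~\ref{th:main}, Assumption~\ref{a:fric} serves only to exclude finite escape times. Some condition on $F$ is necessary for that purpose. A decoupled joint with $\ddot q_1+\qD_1-\qD_1^3=0$ is compatible with Properties~\ref{p:M}--\ref{p:Y}, and it escapes from $\qD_1(0)>1$ under any input.

\subsection{A known adaptive control result}

Let $\xi\in\R^n$ and $\hat\pi\in\R^p$ be controller states. Fix $\Gamma=\Gamma^\top>0$ and diagonal matrices $\Lambda_1,\Lambda_2>0$, and define
\begin{gather*}
s:=\qD-\xi,\quad \tilde\pi:=\hat\pi-\pi,\quad \Mh:=SM(q,\hat\pi)S^\top,\\
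y:=\Lambda_2^{-1}(\dot r-\Lambda_1e-\xi_c).
\end{gather*}
We recall the main theorem of~\cite{RPN} for comparison. Our proofs do not rely on it.

\begin{lemma}[{\cite[Theorem 1]{RPN}}]
\label{lem:known}
Let Properties~\ref{p:M}--\ref{p:Y} and Assumption~\ref{a:ref} hold, with $F_v>0$. For diagonal $K,K_n>0$, consider
\begin{equation}
\label{eq:old}
\begin{aligned}
\bar\tau&=Y_c(q,\qD,\xi,\dot\xi)\hat\pi-Ks_c,\\
\dot{\hat\pi}&=-\Gamma Y^\top(q,\qD,\xi,\dot\xi)s,\\
\dot\xi_c&=\ddot r-\Lambda_1\dot e-\Lambda_2e,\\
\dot\xi_n&=\Mh^{-1}\big[K_ns_n-Y_n(q,\qD,\xi,(0_k,\dot\xi_c))\hat\pi\big].
\end{aligned}
\end{equation}
Then $(y,e,s,\tilde\pi)=0$ is locally stable. Nearby solutions with bounded $\qD_n$ satisfy $e\to0$.
\end{lemma}

Lemma~2 of~\cite{RPN} modifies the adaptation so that $\det\Mh$ stays above a threshold. The stability proof given there does not cover the modified law.

\section{Main theoretical results}
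\label{sec:main}

Our controller allows $\Mh$ to be singular or indefinite. We add a scalar state $\gamma>0$. Let $R$ be the matrix obtained from $\Mh$ by raising to $1/\gamma$ every eigenvalue that is smaller:
\begin{equation}
\label{eq:R}
R:=\gamma^{-1}I_k+\big(\Mh-\gamma^{-1}I_k\big)_+ .
\end{equation}
Here $(\cdot)_+$ is the positive part of a symmetric matrix. Given gains $\kappa>0$ and $\alpha\geq0$, compute in the following order
\begin{subequations}
\label{eq:aux}
\begin{align}
a_c&:=\ddot r-\Lambda_1\dot e-\Lambda_2e-\alpha s_c,\\
Y^0&:=Y(q,\qD,\xi,(0_k,a_c)),\\
\rho&:=1+|\qD|^2+|Y(q,\qD,0,0)|^2+|Y^0|,\label{eq:rho}\\
a_n&:=R^{-1}\big(\kappa\rho s_n-Y^0_n\hat\pi\big),\label{eq:an}\\
w&:=(R-\Mh)a_n,\label{eq:w}\\
\delta&:=\big[Y(q,0,0,S^\top w)-Y(q,0,0,0)\big]^\top S^\top w.\label{eq:delta}
\end{align}
\end{subequations}
These formulas contain no algebraic loop and no measured acceleration.

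\begin{theorem}
\label{th:main}
Let Properties~\ref{p:M}--\ref{p:Y} and Assumptions~\ref{a:ref} and~\ref{a:reg} hold. With $a:=(a_n,a_c)$, control System~\eqref{eq:model} by
\begin{subequations}
\label{eq:law}
\begin{align}
\bar\tau&=Y_c(q,\qD,\xi,a)\hat\pi-\kappa\rho s_c,\label{eq:tau}\\
\dot{\hat\pi}&=-\exp(2\alpha t)\,\Gamma\big[Y^\top(q,\qD,\xi,a)s-\gamma\delta\big],\\
\dot\gamma&=\exp(2\alpha t)\,|w|^2,\\
\dot\xi&=a+\alpha s,
\end{align}
\end{subequations}
from any initial condition with $\gamma(0)>0$. Fix any constant $\gamma^*\geq(1+\frac1{2\kappa})/\lambda_1$, and let $z:=(y,e,s,\tilde\pi,\gamma-\gamma^*)$. There is a constant $c_0$, depending only on $\lambda_1$, $\lambda_2$, and the gains, for which the following statements hold.
\begin{enumerate}
\item[i)] As long as the solution exists,
\begin{equation}
\label{eq:stab}
|z(t)|^2+\int_0^t\rho|s|^2\,dt'\leq c_0|z(0)|^2 .
\end{equation}
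\item[ii)] The solution exists on $[0,\infty)$ unless $\qD_n$ becomes unbounded in finite time. Under Assumption~\ref{a:fric} this never happens, and so $z=0$ is globally stable.
\item[iii)] Along every solution defined on $[0,\infty)$, the errors $e$, $\dot e$, and $s$ tend to zero, and $|\bar\tau|/\rho$ is bounded.
\item[iv)] If all roots of $\det(\lambda^2I_m+\lambda\Lambda_1+\Lambda_2)$ have real part less than $-\alpha$, then, as long as the solution exists,
\[
|e(t)|+|\dot e(t)|\leq c_0|z(0)|\exp(-\alpha t).
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:main} for the proof. The constant $\gamma^*$ appears only in the analysis, and the estimate may start anywhere, for instance at $\hat\pi(0)=0$.

The basic choice is $\alpha=0$. The controller is then locally Lipschitz and depends on time only through the reference. Whenever $\Mh\geq\gamma^{-1}I_k$, it coincides with~\eqref{eq:old} with $K$ and $K_n$ replaced by $\kappa\rho$. The choice $\alpha>0$ adds the weighting of~\cite{Song}. It yields a prescribed rate without excitation, at the price of unbounded adaptation gains.

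The reason for global stability is the following. Replacing $\Mh$ by $R$ leaves a spurious force $w$ in the unactuated rows of the error dynamics, where no torque can cancel it. However, $w$ lies in directions along which the estimated inertia is below $1/\gamma$. When $1/\gamma<\lambda_1$, the estimate is certainly too small in these directions. The term $\gamma\delta$ raises it there, and this decreases the parameter error at a rate proportional to $|w|^2$. For large $\gamma$, the decrease outweighs the effect of the spurious force. The adaptation of $\gamma$ removes the need to know how large it must be.

The factor $\rho$ takes the place of the hypothesis on $\qD_n$. It gives both $|\dot s|\leq c\rho$ and $\int\rho|s|^2<\infty$, and these two facts force $s\to0$ even if $\rho$ is unbounded. For a revolute robot with viscous friction, item iii) gives $|\bar\tau|\leq c(1+|\qD|^2)$, which is the order of the Coriolis torques.

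In applications one also wants bounded velocities and torques. The next result gives two sufficient conditions on the plant and the reference.

\begin{theorem}
\label{th:bounded}
Let Properties~\ref{p:M}--\ref{p:Y} and Assumptions~\ref{a:ref}--\ref{a:fric} hold, together with one of the following conditions.
\begin{enumerate}
\item[a)] There are constants $\beta>\lambda_0\limsup_{t\to\infty}|\dot r(t)|$ and $\beta_0$ such that, for all $(q,\qD)$,
\[
\qD_n^\top(B\qD_n+F_n)\geq\beta|\qD_n|^2-\beta_0 .
\]
\item[b)] The matrices $M_n$ and $B$ are diagonal, and $B>0$. For each $i\leq k$, the $i$th row of $M$ depends only on $(q_i,q_c)$ and has a fixed period in $q_i$.
\end{enumerate}
Then $\qD$, $\xi$, $\hat\pi$, $\gamma$, and $\bar\tau$ are bounded along every solution of~\eqref{eq:model},~\eqref{eq:law}.
\end{theorem}

See Appendix~\ref{app:bounded} for the proof. If $B>0$, condition a) covers set points and sufficiently slow references. With superlinear friction on the unactuated joints, it covers all references that satisfy Assumption~\ref{a:ref}.

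Condition b) involves no relation between friction and speed. It holds for a single unactuated revolute joint with positive viscous friction. It also holds for a kinematic tree with several such joints, provided none of them lies between the base and another one.

One might expect positive viscous friction to suffice for any number of revolute joints. This fails already for $k=2$.

\begin{theorem}
\label{th:unbounded}
There are two systems with $g=F=0$ and diagonal $F_v>0$ that satisfy Properties~\ref{p:M}--\ref{p:Y}, Assumption~\ref{a:reg}, and the two statements below. The first has $k=m=2$ and an inertia that is periodic in every coordinate. The second is a tree of rigid bodies with $k=5$ and $m=3$.
\begin{enumerate}
\item[i)] For some smooth periodic reference, every motion with $e\to0$ and $\dot e\to0$ has unbounded $\qD_n$, whatever the input and the initial condition.
\item[ii)] For another smooth periodic reference, there is a motion with $e\equiv0$ along which $|\qD_n|$ grows exponentially.
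\end{enumerate}
\end{theorem}

The systems are described in the next section, and the proof is in Appendix~\ref{app:unbounded}. In case i), no result that assumes or guarantees bounded velocities can establish $e,\dot e\to0$, even for one initial condition. Theorem~\ref{th:main} establishes it for all of them.

\section{Examples}
\label{sec:examples}

\subsection{A two-link robot}

The model used in the experiments of~\cite{RPN} has an unactuated hip, an actuated knee, positive viscous friction, and $F=0$. Assumptions~\ref{a:reg} and~\ref{a:fric} and condition b) all hold. Thus, for this model, the law~\eqref{eq:law} tracks every reference that satisfies Assumption~\ref{a:ref} with bounded velocities and torque. This is true for any initial state, initial estimate, and gains.

\subsection{A system with two unactuated joints}
\label{sec:ex1}

Let $q_n=(q_1,q_2)$, $q_c=(\sigma,\varphi)$, and $F_v=I_4$. Put $h:=\frac12\sin\sigma$ and $f:=1+h^2/2$, and define $x=(x_1,x_2)$ by
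\[
q_1=x_1,\qquad q_2=x_2+h\sin x_2 .
\]
Since $|h|<1$, this is a smooth change of coordinates, and it commutes with full turns. It describes a transmission whose nonuniformity is set by $\sigma$. For a small $\varepsilon>0$, let
\[
H:=uu^\top+\diag(0,\varepsilon),\qquad u:=(1,f^{-1/2}),
\]
and take the kinetic energy
\begin{equation}
\label{eq:T1}
\mathcal T=\tfrac12\dot x^\top H^{-1}\dot x+\dot x_1\dot\varphi+\dot\varphi^2+\tfrac12\dot\sigma^2 .
\end{equation}
It is positive definite because $H>0$ and $H_{11}=1<2$. We do not claim that this system is an open kinematic chain. The next one is.

\subsection{A tree of rigid bodies}
\label{sec:ex2}

A platform is joined to a horizontal plane by an unactuated planar joint. Its coordinates are the position $X\in\R^2$ of one of its points and the heading $\theta_1$. It carries:
\begin{itemize}
\item an unactuated flywheel with vertical axis, angle $\theta_2$, and axial inertia $j_2$;
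\item an unactuated flywheel with angle $\theta_3$ and axial inertia $j_3$, whose axis is tilted from the vertical by the angle $\sigma_1$ of an actuated gimbal;
\item a counterweight on an actuated arm with vertical axis and angle $\sigma_2$;
\item an actuated wheel with vertical axis, angle $\varphi$, and unit axial inertia.
\end{itemize}
Thus $q_n=(X,\theta)$ and $q_c=(\sigma,\varphi)$. The wheels are axisymmetric. The gimbal axis is horizontal and perpendicular to the spin axis, and it contains the center of mass of the gimbal with its flywheel. Hence $g=0$.

The horizontal position of the overall center of mass is $X_G=X+Q(\theta_1)\eta(\sigma_2)$, where $Q$ is the planar rotation matrix. We balance the platform so that $\eta(0)=0\neq\eta(180^\circ)$. With $m_0$ the total mass, K\"onig's theorem gives
\begin{align}
\mathcal T={}&\tfrac12m_0|\dot X_G|^2+\tfrac12j_1(\sigma)\dot\theta_1^2+\tfrac12j_2(\dot\theta_1+\dot\theta_2)^2\notag\\
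&+\tfrac12j_3(\dot\theta_1\cos\sigma_1+\dot\theta_3)^2\notag\\
&+\dot\theta_1\big(\dot\varphi+b(\sigma)^\top\dot\sigma\big)+\mathcal T_c(\sigma,\qD_c),\label{eq:T2}
\end{align}
for a smooth periodic $b$ and a quadratic form $\mathcal T_c$ in $\qD_c$. Here $j_1>0$ is the moment of inertia about the vertical through $X_G$, less the axial contributions of the two flywheels.

A half turn of the gimbal does not change this moment, so $j_1(0,0)=j_1(180^\circ,0)=:j$. The value $j$ does not depend on the radii of the flywheels, which we choose so that $j_2=j$ and $j_3=2j$. Finally, for a small $\varepsilon>0$, let
\[
F_v=\diag(\varepsilon^{-2},\varepsilon^{-2},\varepsilon^4,1,\varepsilon^2,1,1,1).
\]

\section{Conclusion}
\label{sec:conclusion}

Under Properties~\ref{p:M}--\ref{p:Y} and Assumptions~\ref{a:ref}--\ref{a:fric}, collocated adaptive tracking can be achieved globally, with no information on the parameter values and no hypothesis on the noncollocated velocities. Any positive viscous friction bounds these velocities for one unactuated revolute joint, but not in general for two.

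The results are theoretical and assume exact measurements. Under noise, $\hat\pi$ and $\gamma$ may drift, especially for $\alpha>0$, and we have not studied this. Conditions a) and b) are only sufficient. We also do not know the smallest number of unactuated joints for which a tree of rigid bodies can behave as in Theorem~\ref{th:unbounded}.

\appendix
\setcounter{subsection}{0}

In the first two proofs, $c$ is a positive constant that may change from line to line. It may depend on the solution, but not on time. The symbol $O(x)$ denotes a quantity of norm at most $cx$. Differential relations hold almost everywhere.

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

The map $(\cdot)_+$ is the projection onto a closed convex cone in the Frobenius norm, so it is Lipschitz. Also, $R\geq\gamma^{-1}I_k$. On $\{\gamma>0\}$, the closed loop is therefore locally Lipschitz in the state, and measurable and locally bounded in time. It has a unique maximal solution on an interval $[0,t_{\max})$, and $\gamma(t)\geq\gamma(0)$.

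\emph{Proof of i).} Write $Y:=Y(q,\qD,\xi,a)$. By Property~\ref{p:Y}, \eqref{eq:an}, and~\eqref{eq:w},
\[
Y_n\hat\pi=\Mh a_n+Y_n^0\hat\pi=\kappa\rho s_n-w .
\]
With~\eqref{eq:tau}, this gives $(0_k,\bar\tau)=Y\hat\pi-\kappa\rho s+S^\top w$. Subtract $Y\pi$ from both sides of~\eqref{eq:model} and use $\ddot q-a=\dot s+\alpha s$ to obtain
\begin{equation}
\label{eq:err}
M(\dot s+\alpha s)+(C+F_v)s+\kappa\rho s=Y\tilde\pi+S^\top w .
\end{equation}

The range of $R-\Mh$ is spanned by the eigenvectors of $\Mh$ with eigenvalue below $1/\gamma$. Hence $\gamma w^\top\Mh w\leq|w|^2$. By~\eqref{eq:delta}, $\vartheta^\top\delta=w^\top SM(q,\vartheta)S^\top w$ for every $\vartheta$. Therefore
\begin{equation}
\label{eq:key}
\gamma\tilde\pi^\top\delta=\gamma w^\top(\Mh-M_n)w\leq(1-\lambda_1\gamma)|w|^2 .
\end{equation}
Define
\[
V:=\tfrac12\exp(2\alpha t)s^\top Ms+\tfrac12\tilde\pi^\top\Gamma^{-1}\tilde\pi+\tfrac{\lambda_1}2(\gamma-\gamma^*)^2 .
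\]
Property~\ref{p:skew}, \eqref{eq:law}, \eqref{eq:err}, and~\eqref{eq:key} yield
\begin{align*}
\exp(-2\alpha t)\dot V
&\leq-\kappa\rho|s|^2+s_n^\top w+\gamma\tilde\pi^\top\delta\\
&\qquad+\lambda_1(\gamma-\gamma^*)|w|^2\\
&\leq-\kappa\rho|s|^2+s_n^\top w+(1-\lambda_1\gamma^*)|w|^2\\
&\leq-\tfrac\kappa2\rho|s|^2 .
\end{align*}
The last step uses $s_n^\top w\leq\frac\kappa2|s|^2+\frac1{2\kappa}|w|^2$, the bound $\rho\geq1$, and the choice of $\gamma^*$. Integration bounds $s$, $\tilde\pi$, $\gamma-\gamma^*$, and the integral as required in~\eqref{eq:stab}.

Since $\dot\xi_c=\ddot r-\Lambda_1\dot e-\Lambda_2e$, the definition of $y$ gives
\begin{equation}
\label{eq:filter}
\dot y=e,\qquad \dot e=-\Lambda_1e-\Lambda_2y+s_c .
\end{equation}
This linear system is exponentially stable. So $|(y,e)|$ is bounded by a multiple of $|(y(0),e(0))|+\sup|s_c|$, which completes the proof of~\eqref{eq:stab}.

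\emph{Proof of ii).} By i), \eqref{eq:filter}, and Assumption~\ref{a:ref}, the signals $q_c$, $\qD_c$, $\xi_c$, $\dot\xi_c$, $s$, $\hat\pi$, $\gamma$, and $1/\gamma$ are $O(1)$. If $t_{\max}<\infty$ and $v:=\qD_n$ is bounded, then $q_n$ and $\xi_n=v-s_n$ are bounded too. The state then stays in a compact subset of $\{\gamma>0\}$, which contradicts maximality. This proves the first claim.

We now estimate $v$. Let $\ell:=\sqrt\rho\,|s|$, which is square integrable by i). Since $F=Y(q,\qD,0,0)\pi-g$, Property~\ref{p:g} and~\eqref{eq:rho} give
\begin{equation}
\label{eq:ell}
(1+|\qD|+|F|)\,|s|=O(\ell).
\end{equation}
Let $\Dn$ and $\Dc$ be the derivatives in $q$ along $(v,0)$ and $(0,\qD_c)$. By Properties~\ref{p:skew} and~\ref{p:C}, the first derivatives of $M$ are bounded, and
\begin{equation}
\label{eq:DM}
|\Dn M|\leq2\lambda_0|v|,\qquad|\Dc M|\leq2\lambda_0|\qD_c| .
\end{equation}
Let $N$ be the upper right $k\times m$ block of $M$. The first $k$ rows of~\eqref{eq:model} read
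\begin{multline}
\label{eq:passive}
\frac{d}{dt}(M_nv+N\qD_c)=\tfrac12\partial_{q_n}(\qD^\top M\qD)\\
-Bv-F_n+O(1).
\end{multline}
Set $E:=\frac12v^\top M_nv$. Using $\ddot q_c=\dot s_c+\dot\xi_c$, we have
\begin{align*}
v^\top\tfrac{d}{dt}(M_nv)&=\dot E+\tfrac12v^\top(\Dn M_n+\Dc M_n)v,\\
v^\top\tfrac{d}{dt}(N\qD_c)&=v^\top(\Dn N)\qD_c+v^\top N\dot s_c+O(|v|),\\
\tfrac12v^\top\partial_{q_n}(\qD^\top M\qD)&=\tfrac12v^\top(\Dn M_n)v\\
&\quad+v^\top(\Dn N)\qD_c+O(|v|).
\end{align*}
Multiply~\eqref{eq:passive} by $v^\top$. The terms containing $\Dn$ cancel, and
\begin{equation}
\label{eq:E}
\dot E=-W-v^\top N\dot s_c+O(|v|),
\end{equation}
where
\[
W:=v^\top(Bv+F_n)+\tfrac12v^\top(\Dc M_n)v .
\]
To remove $\dot s_c$, define
\[
\nu:=M_nv+Ns_c,\qquad U:=\tfrac12\nu^\top M_n^{-1}\nu .
\]
The ratio of $1+U$ to $1+|v|^2$ lies between two positive constants. Since $\nu=(M_nv+N\qD_c)-N\xi_c$, Eq.~\eqref{eq:passive} gives $\dot\nu=O(1+|v|^2+|F|)$. Moreover,
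\[
U-E=\nu^\top M_n^{-1}Ns_c-\tfrac12s_c^\top N^\top M_n^{-1}Ns_c .
\]
Differentiate the right side as a function of $(q,\nu,s_c)$. The terms in $\dot s_c$ add up to
\[
(\nu-Ns_c)^\top M_n^{-1}N\dot s_c=v^\top N\dot s_c .
\]
The terms in $\qD$ and $\dot\nu$ are $O(|s|(1+|v|^2+|F|))$, which is $O(\ell(1+|v|))$ by~\eqref{eq:ell}. Adding~\eqref{eq:E}, we find
\begin{equation}
\label{eq:U}
\dot U=-W+O\big((1+\ell)(1+|v|)\big).
\end{equation}
Under Assumption~\ref{a:fric}, $W\geq-c|v|^2$, and thus $\dot U\leq c(1+U+\ell^2)$. By Gronwall's inequality, $v$ is bounded on bounded time intervals. Hence $t_{\max}=\infty$.

\emph{Proof of iii).} Property~\ref{p:Y} and Assumption~\ref{a:reg} imply $|M(q,\vartheta)|\leq c|\vartheta|$ for all $q$ and $\vartheta$. So $\Mh$ and $R$ are bounded. From $|R^{-1}|\leq\gamma$ and $|Y^0|\leq\rho$, we get $a_n=O(\rho)$ and then $w=O(\rho)$. Since $(Y-Y^0)\vartheta=M(q,\vartheta)S^\top a_n$, we also have $Y=O(\rho)$. This proves $\bar\tau=O(\rho)$.

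As $|C|\leq\lambda_0\rho$, Eq.~\eqref{eq:err} gives $\dot s=O(\rho)$. Consequently,
\[
\Big|\frac{d}{dt}|s|^3\Big|\leq3|s|^2|\dot s|\leq c\rho|s|^2 .
\]
The right side is integrable by~\eqref{eq:stab}, so $|s|^3$ has a limit. The limit is zero because $s$ is square integrable. By~\eqref{eq:filter}, $y$, $e$, and $\dot e$ tend to zero.

\emph{Proof of iv).} The inequality $V(t)\leq V(0)$ bounds $\exp(\alpha t)|s(t)|$ by a multiple of $|z(0)|$. By~\eqref{eq:filter} and the condition on the roots, $\exp(\alpha t)(y,e)$ solves an exponentially stable linear system with input $\exp(\alpha t)s_c$. The bound on $e$ follows, and~\eqref{eq:filter} gives the bound on $\dot e$. All constants involved depend only on $\lambda_1$, $\lambda_2$, and the gains.

\subsection{Proof of Theorem~\ref{th:bounded}}
\label{app:bounded}

We keep the notation of Appendix~\ref{app:main}. It suffices to bound $v$. Indeed, $\qD$ and $\xi=\qD-s$ are then bounded, $\rho$ is bounded by Assumption~\ref{a:reg}, and $\bar\tau=O(\rho)$.

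\emph{Condition a).} Since $\dot e\to0$, there is $\epsilon>0$ such that $\beta-\lambda_0|\qD_c|\geq\epsilon$ for large $t$. By~\eqref{eq:DM}, $W\geq\epsilon|v|^2-\beta_0$ for these times. Then~\eqref{eq:U} and Young's inequality give
\[
\dot U\leq-\epsilon'U+c(1+\ell^2)
\]
for some $\epsilon'>0$. Since $\ell^2$ is integrable, $U$ is bounded.

\emph{Condition b).} We replace the energy of each joint by a corrected action variable. Fix $i\leq k$, and write
\[
x:=q_i,\quad \mu(x,q_c):=\sqrt{M_{ii}},\quad \phi:=B_{ii}\dot x+F_i .
\]
Let $N_i(x,q_c)$ be the $i$th row of $N$, so that $\nu_i=\mu^2\dot x+N_is_c$. The other unactuated rows of $M$ do not depend on $x$. Hence
\[
\tfrac12\partial_x(\qD^\top M\qD)=\mu(\partial_x\mu)\dot x^2+\dot x(\partial_xN_i)\qD_c+O(1).
\]
Subtract $\frac{d}{dt}(N_i\xi_c)=\dot x(\partial_xN_i)\xi_c+O(1)$ from the $i$th row of~\eqref{eq:passive}. Since $\dot x(\partial_xN_i)s_c=O(\ell)$, we obtain
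\begin{equation}
\label{eq:nui}
\dot\nu_i=\mu(\partial_x\mu)\dot x^2-\phi+O(1+\ell).
\end{equation}

Let $L(q_c)$ be the mean of $\mu$ over one period in $x$. Both $L$ and $\mu$ lie in $[\sqrt{\lambda_1},\sqrt{\lambda_2}]$. Define
\[
b:=\mu\,\partial_{q_c}L-L\,\partial_{q_c}\mu,\qquad
\chi(x,q_c):=\int_0^xb(x',q_c)\,dx' .
\]
The vector $b$ has zero mean in $x$, so $\chi$ is periodic in $x$. It is also of class $C^1$. As $q_c$ is bounded, $b$, $\chi$, and $\partial_{q_c}\chi$ are $O(1)$ along the solution. We have
\[
\frac{d}{dt}\frac L\mu=\frac{b^\top\qD_c-L(\partial_x\mu)\dot x}{\mu^2}.
\]
Combine this identity with~\eqref{eq:nui} and~\eqref{eq:ell}. The terms in $\dot x^2$ cancel, and
\[
\frac{d}{dt}\frac{L\nu_i}{\mu}=\dot x\,b^\top\xi_c-\frac L\mu\phi+O(1+\ell).
\]
On the other hand, $\frac{d}{dt}(\chi^\top\xi_c)=\dot x\,b^\top\xi_c+O(1)$. The function $J:=L\nu_i/\mu-\chi^\top\xi_c$ therefore satisfies
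\[
J=L\mu\dot x+O(1),\qquad \dot J=-\frac L\mu\phi+O(1+\ell).
\]
Choose $J_0$ so large that, when $|J|\geq J_0$, the velocity $\dot x$ has the sign of $J$ and $|\dot x|\geq|J|/(2\lambda_2)$. At such times, Assumption~\ref{a:fric} and $B_{ii}>0$ give
\[
\frac{d}{dt}|J|\leq-\epsilon|J|+c(1+\ell)
\]
for some $\epsilon>0$. Integrate on each interval where $|J|>J_0$ and apply the Cauchy--Schwarz inequality. This yields
\[
|J(t)|\leq\max\{J_0,|J(0)|\}+\frac c\epsilon+\frac{c\,\|\ell\|_{L^2}}{\sqrt{2\epsilon}} .
\]
Hence $\qD_i$ is bounded for every $i\leq k$.

\subsection{Proof of Theorem~\ref{th:unbounded}}
\label{app:unbounded}

In Sections~\ref{sec:ex1} and~\ref{sec:ex2}, the inertia is smooth, positive definite, periodic in the angles, and independent of $X$. So Properties~\ref{p:M}--\ref{p:g} hold, with $C$ defined by the Christoffel symbols. Property~\ref{p:Y} and Assumption~\ref{a:reg} hold, for instance, with two parameters that multiply $(M,C)$ and $F_v$.

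\emph{Step 1: reduction to a linear equation.} We show that both systems have a momentum variable $P$, with $|P|\leq c_1(1+|\qD|)$, such that every motion satisfies
\begin{gather}
\dot P=-D(\sigma)H(\sigma)(P-\dot\varphi\,\ev_1)+d(t),\label{eq:lin}\\
|d(t)|\leq c_1(1+|\dot\sigma(t)|)+d_0(t),\quad d_0(t)\to0 .\label{eq:d}
\end{gather}
The constant $c_1$ does not depend on the motion. The matrix $D$ is diagonal and positive definite, and
\begin{equation}
\label{eq:H}
H=uu^\top+\diag(0,h_2,h_3,\dots),\quad u_1\neq0,\quad h_i>0 .
\end{equation}

Consider the first system in the coordinates $(x,q_c)$. The energy~\eqref{eq:T1} does not depend on $x$, so
\[
\frac{d}{dt}\big(H^{-1}\dot x+\dot\varphi\,\ev_1\big)=-\big(\qD_1,\,(1+h\cos x_2)\qD_2\big).
\]
With $\chi:=2h\sin x_2+\frac14h^2\sin2x_2$, direct differentiation gives
\[
(1+h\cos x_2)\qD_2=f\dot x_2+\dot\chi-\dot h\sin x_2 .
\]
Hence $P:=H^{-1}\dot x+\dot\varphi\,\ev_1+\chi\ev_2$ satisfies~\eqref{eq:lin} with
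\[
D=\diag(1,f),\qquad d=\chi DH\ev_2+\dot h\sin x_2\,\ev_2 .
\]
The bound~\eqref{eq:d} holds with $d_0=0$.

Consider the second system in the coordinates $(X_G,\theta,q_c)$, and let $P:=\partial_{\dot\theta}\mathcal T$. From~\eqref{eq:T2},
\[
\dot\theta=H\big(P-(\dot\varphi+b^\top\dot\sigma)\ev_1\big),
\]
where $H$ has the form~\eqref{eq:H} with
\[
u=j_1^{-1/2}(1,-1,-\cos\sigma_1),\quad h_2=1/j_2,\quad h_3=1/j_3 .
\]
Since $\dot X=\dot X_G-Q'\eta\,\dot\theta_1-Q\dot\eta$, Lagrange's equations give
\begin{align*}
m_0\ddot X_G&=-\varepsilon^{-2}\dot X,\\
\dot P&=-D\dot\theta+\varepsilon^{-2}(Q'\eta)^\top(\dot X_G-Q\dot\eta)\,\ev_1,
\end{align*}
with $D=\diag(\varepsilon^4+\varepsilon^{-2}|\eta|^2,\,1,\,\varepsilon^2)$. The vector $\zeta:=\varepsilon^2m_0\dot X_G-Q\eta$ satisfies $\varepsilon^2m_0\dot\zeta=-\zeta-Q\eta$. Therefore
\[
|\dot X_G(t)|\leq\frac{2\max|\eta|}{\varepsilon^2m_0}+|\dot X_G(0)|\exp\Big(\frac{-t}{\varepsilon^2m_0}\Big).
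\]
This proves~\eqref{eq:lin} and~\eqref{eq:d}, with $d_0=0$ if $\dot X_G(0)=0$.

\emph{Step 2: an unstable cycle.} We choose $\varepsilon$ and a smooth periodic $\sigma_0(t)$ such that the monodromy matrix $\Phi$ of $\dot P=-(DH)(\sigma_0(t))P$ satisfies
\begin{equation}
\label{eq:det}
\det(I-\Phi)<0 .
\end{equation}

For the first system, take $\sigma_0=\sin\Omega t$, with period $T$. The time averages $\langle\cdot\rangle$ of functions of $\sigma_0$ do not depend on $\Omega$, and
\[
\det\langle DH\rangle=1+\varepsilon\langle f\rangle-\langle f^{1/2}\rangle\langle f^{-1/2}\rangle .
\]
As $f$ is not constant, the Cauchy--Schwarz inequality gives $\langle f^{1/2}\rangle\langle f^{-1/2}\rangle>1$. Fix $\varepsilon$ so small that $\det\langle DH\rangle<0$. As $\Omega\to\infty$, we have $(I-\Phi)/T\to\langle DH\rangle$. So~\eqref{eq:det} holds for large $\Omega$.

For the second system, first let $\sigma_0$ take three constant values in turn. Their transition matrices are $\exp(-\Delta H)$, where $\Delta$ is $D$ times the duration:
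\[
\begin{array}{c|c|c}
\sigma_0&\text{duration}&\text{diagonal of }\Delta\\ \hline
(0,0)&\varepsilon^{-3}&\varepsilon,\ \varepsilon^{-3},\ \varepsilon^{-1}\\
(180^\circ,0)&\varepsilon^{-1}&\varepsilon^3,\ \varepsilon^{-1},\ \varepsilon\\
(0,180^\circ)&\varepsilon&\varepsilon^5+\varepsilon^{-1}|\eta|^2,\ \varepsilon,\ \varepsilon^3
\end{array}
\]
In each row, $H$ does not depend on $\varepsilon$. As $\varepsilon\to0$, the entries of $\Delta$ with indices in some set $\mathcal I$ tend to infinity, and the others tend to zero. We claim that $\exp(-\Delta H)$ tends to the linear map that keeps $P_i$ for $i\notin\mathcal I$ and enforces $(HP)_i=0$ for $i\in\mathcal I$.

Indeed, for any diagonal $\Delta\geq0$, the flow of $\dot P=-\Delta HP$ does not increase $P^\top HP$. By variation of constants, setting the small entries to zero thus changes $\exp(-\Delta H)$ by a matrix that tends to zero. After this change, $P_i$ is constant for $i\notin\mathcal I$, and $\upsilon:=(HP)_{\mathcal I}$ obeys $\dot\upsilon=-H_{\mathcal{II}}\Delta_{\mathcal{II}}\upsilon$. So $\upsilon^\top H_{\mathcal{II}}^{-1}\upsilon$ decays at a rate that tends to infinity, which proves the claim.

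With $j_2=j$ and $j_3=2j$, the three limit maps are
\begin{align*}
P&\mapsto(P_1,\ P_1/4,\ P_1/2),\\
P&\mapsto(P_1,\ (P_1+P_3)/2,\ P_3),\\
P&\mapsto(P_2+P_3,\ P_2,\ P_3).
\end{align*}
Applied in this order, they give $P\mapsto P_1(5/4,\,3/4,\,1/2)$, whose eigenvalues are $5/4$, $0$, and $0$. Hence $\det(I-\Phi)\to-1/4$. Fix $\varepsilon$ so that~\eqref{eq:det} holds. Since $DH$ is now bounded, \eqref{eq:det} persists when the jumps of $\sigma_0$ are replaced by sufficiently short smooth transitions.

\emph{Step 3: proof of i).} For $\omega\in(0,1]$, let $\Phi_\omega$ be the monodromy matrix along $\sigma_0(\omega t)$. It is continuous in $\omega$. Along the homogeneous equation,
\[
\frac{d}{dt}P^\top HP=-2(HP)^\top D(HP)+P^\top\dot HP,
\]
and $|\dot H|$ is at most a multiple of $\omega$. For small $\omega$, all solutions therefore decay exponentially, and $\det(I-\Phi_\omega)>0$. By~\eqref{eq:det}, we can fix $\omega\in(0,1)$ with $\det(I-\Phi_\omega)=0$. The adjoint equation
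\begin{equation}
\label{eq:adj}
\dot\psi=(HD)(\sigma_0(\omega t))\,\psi
\end{equation}
then has a nonzero periodic solution.

Its first component is not constant. Otherwise \eqref{eq:H} gives $u^\top D\psi\equiv0$, and so $\dot\psi_i=h_iD_{ii}\psi_i$ for $i\geq2$. Periodicity forces $\psi_i\equiv0$ for these $i$. Then $u_1D_{11}\psi_1\equiv0$, and $\psi\equiv0$, a contradiction.

For a constant $A>0$, take the smooth periodic reference
\[
r(t):=\big(\sigma_0(\omega t),\ A\psi_1(t)\big).
\]
Suppose that some motion has $e\to0$, $\dot e\to0$, and bounded $\qD_n$. Then $P$ and $\dot\varphi$ are bounded. Replacing $\sigma$ by $\sigma_0(\omega t)$ in~\eqref{eq:lin} therefore causes an error that tends to zero. From \eqref{eq:lin}, \eqref{eq:d}, and~\eqref{eq:adj},
\[
\frac{d}{dt}\psi^\top P=\dot\varphi\,\dot\psi_1+\psi^\top d+o(1)\geq A\dot\psi_1^2-c_2+o(1),
\]
where $c_2:=c_1(1+\max|\dot\sigma_0|)\max|\psi|$ depends neither on $A$ nor on the motion. Choose $A$ so that $A\langle\dot\psi_1^2\rangle>c_2$. Then $\psi^\top P\to\infty$, which contradicts the boundedness of $P$.

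\emph{Step 4: proof of ii).} Take $r:=(\sigma_0(t),0)$ and impose $q_c=r$. In the second system, also take $\dot X_G(0)=0$. The unactuated rows of~\eqref{eq:model} determine the motion, which exists for all times by Step~1. The actuated rows determine the torque. The value $P(0)$ is arbitrary, and $d$ has a bound that does not depend on it.

By~\eqref{eq:det}, $\Phi$ has a real eigenvalue larger than one. So~\eqref{eq:adj} with $\omega=1$ has a nonzero solution $\psi$ that decays exponentially. Since $\frac{d}{dt}\psi^\top P=\psi^\top d$, a large enough value of $\psi(0)^\top P(0)$ ensures $\psi^\top P\geq1$ for all $t$. Hence $|P|\geq1/|\psi|$ grows exponentially. As $\qD_c$ is bounded and $|P|\leq c_1(1+|\qD|)$, so does $|\qD_n|$.

\end{document}
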